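# Convergence and locking of finite elements for parabolic optimal control problems starting on the state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dG(0)cG(1) discretization of a semilinear parabolic optimal control problem with time-dependent controls and a bound, at every time, on a weighted mean of the state. The system starts from rest on this bound, so Slater's condition fails. We assume nonnegative interior actuators, a nonnegative weight, and quasi-uniform meshes of a smooth convex planar domain. The discrete solutions converge if all time steps are at least $C_*h^2$, or if every actuator overlaps the weight. The known rate is then retained under first order and weak second order conditions, provided the optimal control is nonpositive near the initial time.

The step size condition cannot be dropped. Consider the heat equation on any such sequence of meshes, with one Baire-generic smooth actuator located away from the weight. If the time steps are at most $c_*h^2$, the discrete optimal controls tend to zero along a subsequence, whatever the desired state. For a model configuration on uniform grids we find the exact threshold, which is asymptotic to $h^2/6$.

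## 1. Introduction

The subject of this paper is the discretization of parabolic optimal control problems whose state constraint is active at the initial time. We take the problem of Ludovici, Neitzel and Wollner [16] and start it from rest. With $I=(0,T)$ and $\Omega\subset\mathbb R^2$, it reads

$$\text{Minimize }\ \frac12\int_I\int_\Omega (u-u_d)^2\,dx\,dt+\frac\alpha2\int_I|q(t)|^2\,dt \tag{1a}$$

subject to

$$\partial_tu-\Delta u+d(t,x,u)=\sum_{i=1}^m q_i(t)g_i(x),\qquad u|_{\partial\Omega}=0,\qquad u(0)=0, \tag{1b}$$

$$q_{\min}\le q(t)\le q_{\max},\qquad \int_\Omega u(t,x)\omega(x)\,dx\le0\quad\text{for } t\in[0,T]. \tag{1c}$$

One may think of a body in equilibrium, a part of which must not become warmer on average than it is now. We ask whether the standard discretization of this problem converges.

Error estimates for constraints that are pointwise in time and averaged in space go back to Meidner, Rannacher and Vexler [18]. They were extended to gradient constraints in [17], to semilinear equations in [16], and to the Stokes system in [14]. For constraints that are also pointwise in space, see [6]. All these results rest on a Slater condition. In (1) there is no Slater point, since every control makes the constraint active at $t=0$. The effect of this degeneracy on optimality conditions is well known for ordinary differential equations [10]. We know of no study of its effect on finite element methods.

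The answer depends on the ratio of the time step $k$ to the square of the mesh size $h$. Let $g_i,\omega\ge0$, let the remaining data satisfy Assumption 1 below, and let the meshes be quasi-uniform.

* **Convergence (Theorem 11).** If all time steps are at least $C_*h^2$, the optimal values converge, and every strict local solution is a limit of discrete local solutions. Suppose that, in addition, $\bar q$ satisfies the optimality conditions of [16] and is nonpositive near $t=0$. Then
$$\|\bar q-\bar q_{kh}\|^2_{L^2(I,\mathbb R^m)}\le C\Big(k\big(\log\tfrac Tk+1\big)^{1/2}+h^2\big(\log\tfrac Tk+1\big)\Big).$$
The lower bound on the steps is unnecessary if every $g_i$ overlaps $\omega$.

* **Locking (Theorem 13).** Let $d=0$, $m=1$ and $k\le c_*h^2$. For every mesh sequence and a generic smooth actuator in a disc on which $\omega=0$, we have $\bar q_{kh}\to0$ along a subsequence. This is the wrong limit for an open dense set of desired states. It occurs even when the exact solution satisfies the constraint strictly for all $t>0$.

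* **Exact threshold (Theorem 15).** Take the heat equation on a square, bilinear elements on uniform grids, and a weight $\omega_1(x_1)\sin\pi x_2$ separated from the actuators in the $x_1$-direction. The change from locking to convergence occurs exactly at $k=\frac{h^2}{6}\,\frac{2+\cos\pi h}{1+2\cos\pi h}$.

Thus refining the time grid can destroy convergence. The cause is a real zero, of size $h^{-2}$, of the discrete transfer function from actuator to constraint. It is classical that a positive zero forces undershoot [11]. We show that finite elements generically create such zeros, and that they turn the inequality in (1c) into an equality in the limit.

The convergence proof needs a discrete sign property. Lower bounds on the time step are familiar from discrete maximum principles under angle conditions, see [4, 15]. On general meshes the maximum principle fails near the boundary [9], while Leykekhman and Pruitt [13] proved positivity of the discrete Green's function of the Laplacian for interior poles. We need a version of this for repeated resolvent steps of length comparable to $h^2$, and we prove it as an auxiliary result.

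Sections 2 and 3 fix the continuous and the discrete setting. Section 4 treats positivity and zeros for the discrete state equation. The main theorems are proved in Section 5.

## 2. Assumptions and analytic setting

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and $\|\cdot\|_r$ for $L^r$-norms, omitting $r=2$. Inequalities between vectors are componentwise. The letters $c,C$ denote positive constants independent of the discretization.

**Assumption 1.**

(i) The domain $\Omega\subset\mathbb R^2$ is bounded and convex with smooth boundary. Further, $\alpha>0$, $u_d\in L^2(I\times\Omega)$ and $q_{\min}<0<q_{\max}$.

(ii) The function $d$ is measurable in $(t,x)$ and $C^2$ in $u$. The functions $d,\partial_ud,\partial_u^2d$ are locally bounded and locally Lipschitz in $u$, uniformly in $(t,x)$. Moreover $\partial_ud\ge0$ and $d(t,x,0)=0$.

(iii) The functions $\omega,g_1,\dots,g_m\in L^\infty(\Omega)$ are nonnegative and nonzero, and the $g_i$ have compact support in $\Omega$.

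Let $Q_{\rm ad}\subset L^2(I,\mathbb R^m)$ be the set defined by the control bounds. Denote the state by $u(q)$ and the cost by $j(q)$, and put $G(q)(t)=(u(q)(t),\omega)$. Problem (1) becomes

$$\min j(q)\quad\text{s.t. } q\in Q_{\rm ad},\ G(q)\le0. \tag{$\mathbb P$}$$

The control $q=0$ is feasible.

We use the following facts from [16, Section 2] and [7]. The maps $j$ and $G$, the latter with values in $C(\bar I)$, are of class $C^2$ with respect to the $L^2$-norm. Admissible states are uniformly bounded in $L^\infty(I\times\Omega)\cap L^\infty(I,H_0^1)\cap H^1(I,L^2)$. Hence weak convergence in $Q_{\rm ad}$ implies convergence of the states in $C(\bar I,L^2)$, and $(\mathbb P)$ has a solution.

The difference of two states solves a linear equation with bounded potential. For $t>0$, the strong maximum principle therefore gives

$$q\le\tilde q\ \text{ and }\ q\not\equiv\tilde q\ \text{ on }(0,t)\quad\Longrightarrow\quad G(q)(t)<G(\tilde q)(t). \tag{2}$$

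The same implication holds for the linear map $G'(\bar q)$.

### 2.1. Optimality conditions

The next assumption consists of the first order conditions and the weak second order condition of [16]. It is needed only for the rate of convergence.

**Assumption 2.** The control $\bar q$ is feasible. There is a finite measure $\bar\mu\ge0$ on $\bar I$ with $\langle\bar\mu,G(\bar q)\rangle=0$ such that $\mathcal L=j+\langle\bar\mu,G(\cdot)\rangle$ satisfies
$$\mathcal L'(\bar q)(q-\bar q)\ge0\quad\forall q\in Q_{\rm ad},\qquad \mathcal L''(\bar q)\xi^2>0\quad\forall\xi\in C_{\bar q}\setminus\{0\}.$$
Here $C_{\bar q}$ consists of those $\xi$ in the tangent cone of $Q_{\rm ad}$ at $\bar q$ for which $\mathcal L'(\bar q)\xi=0$, $\langle\bar\mu,G'(\bar q)\xi\rangle=0$, and $G'(\bar q)\xi\le0$ wherever $G(\bar q)=0$.

The contradiction argument of [3, 7] gives quadratic growth in a form that admits infeasible controls.

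**Lemma 3.** *Under Assumption 2 there are $\beta,r,M>0$ such that*
$$j(q)+M\|G(q)^+\|_\infty\ge j(\bar q)+\beta\|q-\bar q\|^2\qquad\text{for } q\in Q_{\rm ad},\ \|q-\bar q\|\le r .$$

*Proof.* Put $M=\bar\mu(\bar I)+1$, and suppose that the claim fails at $q_n$ for $\beta=r=1/n$. Let $\rho_n=\|q_n-\bar q\|$. We may assume $\xi_n=(q_n-\bar q)/\rho_n\rightharpoonup\xi$. Expanding $\mathcal L$ gives
$$\rho_n\mathcal L'(\bar q)\xi_n+\|G(q_n)^+\|_\infty+\langle\bar\mu,G(q_n)^-\rangle+\tfrac12\rho_n^2\mathcal L''(\bar q)\xi_n^2\le o(\rho_n^2).$$
The first three terms are nonnegative, so each is $O(\rho_n^2)$. Dividing them by $\rho_n$ and passing to the limit shows $\xi\in C_{\bar q}$.

We also obtain $\limsup\mathcal L''(\bar q)\xi_n^2\le0$. The form $\mathcal L''(\bar q)\xi^2-\alpha\|\xi\|^2$ is weakly continuous, because the linearized state depends compactly on $\xi$. Thus $\mathcal L''(\bar q)\xi^2+\alpha(1-\|\xi\|^2)\le0$. This forces first $\xi=0$ and then $\alpha\le0$, a contradiction. ∎

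## 3. Discretization

Let $0=t_0<\dots<t_N=T$, $I_n=(t_{n-1},t_n]$, $k_n=|I_n|$ and $k=\max k_n$. As in [16], neighboring steps have bounded ratio, and $\min k_n$ is bounded below by a fixed multiple of a fixed power of $k$.

In space we use shape regular, quasi-uniform triangulations of size $h$ of inscribed polygons $\Omega_h$. No further angle condition is imposed. Let $V_h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega_h$, extended by zero.

The discrete state $u_{kh}(q)$ takes the value $u^n\in V_h$ on $I_n$, where $u^0=0$ and

$$(u^n-u^{n-1},\varphi)+k_n(\nabla u^n,\nabla\varphi)+\int_{I_n}(d(t,\cdot,u^n),\varphi)\,dt=k_n\sum_i q_i^n(g_i,\varphi)\quad\forall\varphi\in V_h. \tag{3}$$

Here $q^n$ is the mean of $q$ over $I_n$. Replacing $u$ by $u_{kh}$ defines $j_{kh}$, $G_{kh}$ and the problem

$$\min j_{kh}(q)\quad\text{s.t. } q\in Q_{\rm ad},\ G_{kh}(q)\le0. \tag{$\mathbb P_{kh}$}$$

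It has a solution, since $q=0$ is feasible. We abbreviate
$$\eta=k\big(\log\tfrac Tk+1\big)^{1/2}+h^2\big(\log\tfrac Tk+1\big).$$
A *sequence of discretizations* always means one with $\eta\to0$.

**Proposition 4** ([16, Proposition 19, Theorems 22 and 24]). *Uniformly for $q\in Q_{\rm ad}$,*
$$\|u_{kh}(q)\|_{L^\infty(I\times\Omega)}\le C,\qquad \|u(q)-u_{kh}(q)\|_{L^\infty(I,L^2)}\le C\eta .$$

Consequently

$$|j(q)-j_{kh}(q)|+\|G(q)-G_{kh}(q)\|_\infty\le C\eta\qquad\forall q\in Q_{\rm ad}. \tag{4}$$

Near $t=0$ there is no margin to absorb this error. We use the following property instead.

**Definition 5.** A sequence of discretizations has the *sign property* if there is $\tau_0>0$ such that, for all but finitely many of its members,
$$q\in Q_{\rm ad},\quad t_n\le\tau_0,\quad q\le0\text{ on }(0,t_n)\quad\Longrightarrow\quad G_{kh}(q)\le0\text{ on }I_n .$$

## 4. The state equation

For $\lambda\ge0$ let $R(\lambda)=(\lambda-\Delta)^{-1}$, with Dirichlet conditions. Let $R_h(\lambda)f\in V_h$ be the Galerkin approximation of $R(\lambda)f$, and put $E(\lambda)=R_h(\lambda)-R(\lambda)$. These operators are symmetric. We denote their kernels by $R(\lambda;x,y)$ and so on.

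### 4.1. Estimates for the resolvent

We rely on two known results.

* For our meshes, $\lambda R_h(\lambda)$ is bounded on $L^\infty(\Omega)$, uniformly in $h$ and $\lambda\ge0$. This follows from [1] and the maximum norm stability of the $L^2$-projection. By symmetry and interpolation the bound holds on every $L^r(\Omega)$.
* Let $\varrho=\operatorname{dist}(\cdot,\partial\Omega)$. For $0<t\le1$, the Dirichlet heat kernel is bounded below by
$$c\,\min\Big(1,\frac{\varrho(x)}{\sqrt t}\Big)\min\Big(1,\frac{\varrho(y)}{\sqrt t}\Big)\,t^{-1}e^{-C|x-y|^2/t}, \tag{5}$$
see [20] and, for all dimensions, [5].

**Lemma 6.** *There is $p>2$ such that, for $r\in[p',p]$ and $\lambda\ge0$,*
$$\|E(\lambda)f\|_\infty\le Ch^{2-2/r}\|f\|_r. \tag{6}$$
*If $\lambda>0$ and $\lambda h^2$ is bounded by a fixed constant, then*
$$|R_h(\lambda;x,y)|\le C(\lambda h^2)^{-1}e^{-c\sqrt\lambda|x-y|}. \tag{7}$$

*Proof.* We begin with a Meyers-type estimate, cf. [2, Section 8.6], using a device of Kerzman and Stein [12]. Let $\mathcal P$ be the orthogonal projection of $L^2(\Omega)^2$ onto $\nabla V_h$. For a vector field $\mathbf f$, solve $\Delta v=\operatorname{div}\mathbf f$ with zero boundary values. Let $Z\mathbf f$ be the gradient of the Scott–Zhang interpolant of $v$, with boundary nodal values set to zero. Then $Z$ is a projection onto $\nabla V_h$, bounded uniformly in $h$ on each $L^r$, $1<r<\infty$. Moreover $\mathcal P(1+Z-Z^*)=Z$.

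Since $Z-Z^*$ is skew, the operator $1-s(1+Z-Z^*)$ has $L^2$-norm at most $((1-s)^2+Cs^2)^{1/2}$, which is less than one for a small fixed $s>0$. By the Riesz–Thorin theorem it is a uniform strict contraction on $L^r$ for $r\in[p',p]$, with some $p>2$. Hence $\mathcal P$ is uniformly bounded on these spaces.

Now let $v=R(\lambda)f$, so that $\|v\|_{W^{2,r}}\le C\|\Delta v\|_r\le C\|f\|_r$. Let $\Pi_h$ be the Ritz projection, $i_h$ the nodal interpolation, and $e=v-\Pi_hv$. From
$$\nabla(\Pi_hv-i_hv)=\mathcal P\big(1_{\Omega_h}\nabla(v-i_hv)\big)$$
we get $\|\nabla e\|_{L^r(\Omega_h)}\le Ch\|f\|_r$. For $z=R(0)\phi$,
$$(e,\phi)=\int_{\Omega_h}\nabla e\cdot\nabla(z-i_hz)+\int_{\Omega\setminus\Omega_h}\nabla v\cdot\nabla z .$$
The set $\Omega\setminus\Omega_h$ has width $O(h^2)$. By the trace theorem, the last integral is at most $Ch^{2/r}h^{2/r'}\|f\|_r\|\phi\|_{r'}$. Thus $\|e\|_r\le Ch^2\|f\|_r$.

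Since $R_h(\lambda)f-\Pi_hv=\lambda R_h(\lambda)e$, it follows that $\|R_h(\lambda)f-i_hv\|_r\le Ch^2\|f\|_r$. Inverse and interpolation estimates give (6) on $\Omega_h$. On $\Omega\setminus\Omega_h$, use the embedding $W^{2,r}\subset C^{0,1-1/r}$.

For (7) we argue as in [8]. The system matrix has its spectrum in $[c\lambda h^2,C]$. On this interval, polynomials of degree $n$ approximate $1/x$ with error at most $C(\lambda h^2)^{-1}e^{-cnh\sqrt\lambda}$. Such a polynomial of the matrix does not couple nodes more than $nh$ apart. This bounds the entries of the inverse matrix, which are the nodal values of the kernel. ∎

**Rescaling.** Until the end of the proof of Proposition 8, we divide all lengths by $\ell=h/\varepsilon$, where $\varepsilon$ is a small number to be fixed. We keep all names, so $\varrho$ is now the distance to the boundary of the enlarged domain. The mesh size becomes $\varepsilon$, Lemma 6 holds with $\varepsilon$ in place of $h$, and (5) holds for $t\le\ell^{-2}$. Constants are independent of $\varepsilon$ and $\ell$, both assumed small.

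We write $R,R_h,E$ for the operators with $\lambda=1$. Put $\delta=\min(1,\varrho)$, and note that $\delta\ge c\varepsilon$ at interior nodes. For a positive function $w$, set
$$B(x)=\{y\in\Omega:|x-y|<1\},\qquad \|F\|_{r,w}=\sup_{x\in\Omega}\frac{\|F\|_{L^r(B(x))}}{w(x)} .$$

**Lemma 7.** *There are $\theta>0$ and $\kappa,\sigma\in(0,\frac14]$ with the following properties.*

(a) *If $w(x)\le e^{\kappa|x-y|}w(y)$ for all $x,y$, then*
$$|EF|\le C\varepsilon^{1+\theta}\|F\|_{p,w}\,w,\qquad \|EF\|_{p,w}\le C\varepsilon^\theta\|F\|_{1,w},$$
$$|RF|\le C\|F\|_{p,w}\,\delta w,\qquad \|RF\|_{p,w}\le C\|F\|_{1,w}.$$

(b) *If $\varrho(y)\ge2$, then $R_h(x,y)\ge-C\varepsilon^\theta e^{-2\kappa|x-y|}$.*

(c) *$R(4\sigma^2;x,y)-R(x,y)\ge c\,\delta(x)\delta(y)e^{-\kappa|x-y|}$.*

(d) *The function $R_h(\sigma^2/2)1$ is positive at all interior nodes.*

*Proof.* (a) The kernel $R(x,y)$ is dominated by the Green's function of $1-\Delta$ in the plane, which has a logarithmic singularity and decays exponentially. Comparison with a supporting half-plane also gives
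$$R(x,y)\le C\delta(x)|x-y|^{-1}e^{-|x-y|/2}.$$
As $p'<2$, the estimates for $R$ follow by summing over unit discs.

By (6) and (7), the norm of $E$ from $L^r(B(z))$ to $L^\infty(B(x))$ is at most
$$C\min\big(\varepsilon^{2-2/r},\ \varepsilon^{-2}e^{-c|x-z|}\big).$$
Take a geometric mean with a small weight on the second entry. For small $\theta$ and $\kappa$, we obtain the bound $C\varepsilon^{1+\theta}e^{-2\kappa|x-z|}$ if $r=p$, and $C\varepsilon^\theta e^{-2\kappa|x-z|}$ if $r=p'$. By symmetry, the latter also bounds the norm from $L^1(B(z))$ to $L^p(B(x))$. Summation proves the estimates for $E$.

(b) By (7) and another geometric mean, it suffices to prove $R_h(x,y)\ge-C\varepsilon^{1/2}$, decreasing $\theta$ and $\kappa$ if necessary.

First let $|x-y|\ge\varepsilon^{1/8}$, and put $\nu=\varepsilon^{-1/2}$. The resolvent identity gives
$$E=E(\nu)+(\nu-1)\big(E\,R_h(\nu)+R\,E(\nu)\big).$$
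By (6) and symmetry, $E$ and $E(\nu)$ have norm $O(\varepsilon)$ from $L^2$ to $L^\infty$ and from $L^1$ to $L^2$. The corresponding norms of $R$ and $R_h(\nu)$ are bounded. So the last term has a kernel of size $O(\varepsilon^{1/2})$. Also $|E(\nu;x,y)|\le C\varepsilon^{-2}\exp(-c\varepsilon^{-1/8})$, by (7) and the decay of the continuous kernel. Since $R(x,y)\ge0$, the claim follows.

Now let $|x-y|<\varepsilon^{1/8}$. The function $\gamma=R_h(x,\cdot)\in V_h$ satisfies $\|\nabla\gamma\|^2\le\gamma(x)$, so its oscillation on any triangle $\triangle$ is at most $C\sqrt{\gamma(x)}$. Applying (6) with $r=2$ to $1_\triangle/|\triangle|$, we find
$$\Big|\gamma(z)-\frac1{|\triangle|}\int_\triangle R(x,\cdot)\Big|\le C+C\sqrt{\gamma(x)}\qquad(z\in\triangle).$$
The choice $z=x$ gives $\gamma(x)\le C|\log\varepsilon|$. Integrating (5) in time shows that $R(x,\cdot)\ge c|\log\varepsilon|$ on a triangle containing $y$. Hence $\gamma(y)\ge c|\log\varepsilon|-C|\log\varepsilon|^{1/2}\ge0$.

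(c) The left side is the integral of the heat kernel against $e^{-4\sigma^2t}-e^{-t}$. Keep only $t\in[t_*,t_*+1]$, where $t_*=(1+|x-y|)/\sigma$. For small $\ell$, (5) applies there and gives the lower bound $c_\sigma\delta(x)\delta(y)e^{-C\sigma|x-y|}$, with $C$ independent of $\sigma$. Fix $\sigma$ so that $C\sigma\le\kappa$.

(d) The argument for (a), with $\lambda=\sigma^2/2$ and $w=1$, gives $|E(\sigma^2/2)1|\le C\varepsilon^{1+\theta}$. By (c), $R(\sigma^2/2)1\ge c\delta$, which is at least $c\varepsilon$ at interior nodes. ∎

### 4.2. Positivity for large time steps

For bounded $F\ge0$ define
$$w_F(x)=\int_\Omega e^{-\kappa|x-y|}\delta(y)F(y)\,dy .$$
If $F\ne0$, this is an admissible weight in Lemma 7(a). We use two convex cones of bounded nonnegative functions:
$$\mathcal C_K=\{F:\ \|F\|_{L^p(B(x))}\le Kw_F(x)\ \ \forall x\in\Omega\},\qquad \mathcal I=\{F:\ F=0\text{ where }\varrho<1/\varepsilon\}.$$
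The first will contain the previous time step, and the second the actuators.

**Proposition 8.** *There are $K$ and $\varepsilon$, depending only on the original domain and the mesh regularity, such that the following holds for small $\ell$. Let $b$ be a measurable function with $0\le b\le\sigma^2/2$, and let $f\in\mathcal C_K+\mathcal I$. Then the solution $v\in V_h$ of*
$$(\nabla v,\nabla\varphi)+(bv,\varphi)=(f,\varphi)\qquad\forall\varphi\in V_h$$
*belongs to $\mathcal C_K$. In particular, $v\ge0$.*

*Proof.* We may assume $f=f_1+f_2\neq0$, with $f_1\in\mathcal C_K$ and $f_2\in\mathcal I$. In Steps 1 and 2 we suppose that $v\ge0$. We show that $v$ is then positive at all interior nodes and lies in $\mathcal C_K$. Generic constants do not depend on $K$.

*Step 1: upper bound.* Put $F_1=f_1+(1-b)v$, $F=F_1+f_2$ and $w=w_F$. Then $v=RF+EF$, so Lemma 7(a) gives $\|v\|_{p,w}\le C\|F\|_{1,w}$. Also $\|f_1\|_{p,w}\le K$.

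Split $B(x)$ into the parts where $\delta\ge K^{-1/2}$ and $\delta<K^{-1/2}$. The integral of $F$ over the first part is at most $CK^{1/2}w(x)$. The second part has area at most $CK^{-1/2}$, and $f_2$ vanishes on it. Hölder's inequality and $p>2$ give
$$\|F\|_{1,w}\le CK^{1/2}+CK^{-1/4}\big(K+\|v\|_{p,w}\big).$$
For large $K$ we conclude that

$$\|v\|_{p,w}+\|F\|_{1,w}\le CK^{3/4},\qquad\|F_1\|_{p,w}\le CK. \tag{8}$$

*Step 2: lower bound.* Let $\Gamma=R(\sigma^2)$, $\Gamma'=R(4\sigma^2)$ and $H=\Gamma-R$. As kernels, $R\le\Gamma'\le\Gamma$. The function $RF=v-EF$ satisfies
$$(\sigma^2-\Delta)RF=P+(1-\sigma^2)EF,\qquad P=f+(\sigma^2-b)v .$$
Hence $v=HP+RP+EF+(1-\sigma^2)\Gamma EF$. Since $P\ge\frac{\sigma^2}2F$ and $P\ge f_2$,

$$v\ge\tfrac{\sigma^2}2HF+R_hf_2-|EF_1|-|\Gamma EF|. \tag{9}$$

By Lemma 7(c), $\delta w\le C(\Gamma'-R)F$. Together with the resolvent identity, this yields

$$\delta w\le C\,HF,\qquad \Gamma(\delta w)\le C\,\Gamma\Gamma'F=\tfrac{C}{3\sigma^2}(\Gamma-\Gamma')F\le C\,HF. \tag{10}$$

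We estimate the last three terms of (9) at an interior node $x$.

* Lemma 7(b) gives $R_hf_2\ge-C\varepsilon^\theta\delta w$. This is immediate if $\varrho(x)\ge1$. Otherwise $e^{-\kappa|x-y|}\le C\varepsilon\le C\delta(x)$ for $y$ in the support of $f_2$.
* Lemma 7(a) and (8) give $|EF_1|\le CK\varepsilon^{1+\theta}w\le CK\varepsilon^\theta\delta w$.
* They also give $|REF|\le CK\varepsilon^\theta\delta w$ on all of $\Omega$. From $\Gamma=R+(1-\sigma^2)\Gamma R$ and (10) we obtain $|\Gamma EF|\le CK\varepsilon^\theta HF$.

If $K\varepsilon^\theta$ is small, it follows that $v\ge\frac{\sigma^2}4HF\ge c\,\delta w>0$ at interior nodes.

Within distance four of any $x\in\Omega$ there is a unit disc on which $\varrho\ge2$. Integration over this disc gives $w_v\ge cw$, and also $w_1\ge c$. By (8), $\|v\|_{L^p(B(x))}\le CK^{3/4}w_v(x)$. We fix $K$ so large that $CK^{3/4}\le K$ and $1\in\mathcal C_K$, and then fix $\varepsilon$. Thus $v\in\mathcal C_K$.

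*Step 3: continuation.* For $s\in[0,1]$, let $v_s$ be the solution with coefficient $(1-s)b+s\sigma^2/2$ and source $(1-s)f+s$. The set of $s$ for which $v_s\ge0$ is closed. It is open by Step 2, and it contains $s=1$ by Lemma 7(d). Hence it contains $s=0$, and Steps 1 and 2 apply to $v$. ∎

We return to the original variables and set $C_*=4/(\sigma\varepsilon)^2$. For every bounded $g\ge0$ with compact support in $\Omega$, Proposition 8 with $b=\sigma^2/4$ shows that

$$R_h\big((C_*h^2)^{-1}\big)g\ge0\qquad\text{for small }h. \tag{11}$$

**Corollary 9.** *A sequence of discretizations has the sign property in each of the following cases:*

(i) *$k_n\ge C_*h^2$ for all $n$;*

(ii) *$(g_i,\omega)>0$ for all $i$.*

*Proof.* By Assumption 1 and Proposition 4, the nonlinear term in (3) equals $k_n(a^nu^n,\varphi)$, with functions $0\le a^n\le L$ and a uniform constant $L$. We regard (3) as a linear scheme with these coefficients.

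(i) After rescaling, $-u^n$ solves the problem of Proposition 8 with
$$b=\ell^2(k_n^{-1}+a^n),\qquad f=-\ell^2k_n^{-1}u^{n-1}-\ell^2\sum_iq_i^ng_i .$$
For small $h$ we have $b\le\sigma^2/2$ and $g_i\in\mathcal I$. By induction, $-u^n\in\mathcal C_K$ as long as $q\le0$.

(ii) By superposition, it suffices to show that $(v^n,\omega)\ge0$ for small $t_n$, where $v^n$ solves the homogeneous scheme started from $g_i$ at an earlier node. Note that $\|v^n\|\le\|g_i\|$. For $\phi\in C_c^\infty(\Omega)$, testing with $\Pi_h\phi$ gives $|(v^n-v^{n-1},\Pi_h\phi)|\le C_\phi k_n$. Therefore
$$|(v^n-g_i,\omega)|\le2\|g_i\|\,\|\omega-\Pi_h\phi\|+C_\phi t_n .$$
Choose $\phi$ close to $\omega$ in $L^2$, and then $h$ and $\tau_0$ small. ∎

### 4.3. Zeros of the discrete transfer function

For nonzero $g\ge0$, the transfer function $(R(\lambda)\omega,g)$ is positive for all $\lambda\ge0$. Its discrete counterpart need not be. Let $D$ be an open disc with $\bar D\subset\Omega$ and $\omega=0$ on $D$. Put
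$$X=\{g\in C^\infty(\mathbb R^2):\ g\ge0,\ \operatorname{supp}g\subset\bar D\}.$$
With the $C^\infty$-topology, this is a complete metric space.

**Lemma 10.** *There is $\Lambda\ge1/C_*$, depending only on $\Omega$ and the mesh regularity, with the following property. For every sequence of meshes with $h\to0$ there is a residual set $X_0\subset X\setminus\{0\}$ such that, for each $g\in X_0$ and infinitely many of the meshes,*
$$(R_h(\lambda)\omega,g)=0\quad\text{for some }\lambda\text{ with }1/C_*\le\lambda h^2<2\Lambda .$$

*Proof.* Let $O_J$ be the set of $g\in X$ such that $(R_h(\lambda)\omega,g)<0$ for some mesh of index at least $J$ and some $\lambda$ with $\Lambda\le\lambda h^2<2\Lambda$. This set is open. By (11), symmetry and the intermediate value theorem, each $g\in X_0=\bigcap_JO_J$ has the required zeros. By Baire's theorem, it remains to show that $O_J$ is dense.

By dilation, it suffices to approximate a function $g\in X$ supported in a concentric disc $D_0\Subset D$. Choose a disc $D_1$ with $D_0\Subset D_1\Subset D$. The rational function $\lambda\mapsto\int_{D_0}R_h(\lambda)\omega$ is positive at $\lambda=0$ for small $h$, by (6). So we can choose $\lambda$ in the given range such that $\psi=R_h(\lambda)\omega$ does not vanish identically on $D_0$. Let $W>0$ be the maximum of $|\psi|$ over the nodes in $D_1$.

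*The function $\psi$ is exponentially small on $D_0$.* Let $\tilde\psi\in V_h$ agree with $\psi$ at the nodes in $D_1$ and vanish at the other nodes. For the nodal basis functions $\varphi_l$, the numbers $\lambda(\tilde\psi,\varphi_l)+(\nabla\tilde\psi,\nabla\varphi_l)$ are bounded by $CW$. They vanish unless the node lies within distance $h$ of $\partial D_1$, because $\omega=0$ on $D$. By (7),
$$|\psi|=|\tilde\psi|\le CWh^{-2}e^{-c/h}\qquad\text{on }D_0 .$$

*It takes large negative values in $D$.* Let $\varphi_l$ belong to a node in $D_1$ at which $|\psi|=W$, and let $W'\ge W$ be the maximum of $|\psi|$ on $\operatorname{supp}\varphi_l$. With constants independent of $\Lambda$,
$$(|\psi|,\varphi_l)\ge ch^2W',\qquad|(\psi,\varphi_l)|=\lambda^{-1}|(\nabla\psi,\nabla\varphi_l)|\le C\Lambda^{-1}h^2W' .$$
Fix $\Lambda$ large. Then $\psi\le-cW'$ at some point of $\operatorname{supp}\varphi_l$. On this patch $|\nabla\psi|\le CW'/h$, so $\psi\le-cW$ on a disc in $D$ with center $x_h$ and radius $c_0h$, where $c_0>0$ is fixed.

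Take a nonzero smooth function $\chi\ge0$ supported in the unit disc, and put
$$\tilde g=g+e^{-1/\sqrt h}\,\chi\Big(\frac{\cdot-x_h}{c_0h}\Big).$$
Then $\tilde g\to g$ in $X$ as $h\to0$. For small $h$,
$$(\psi,\tilde g)\le W\big(Ch^{-2}e^{-c/h}-ch^2e^{-1/\sqrt h}\big)<0 .$$
Hence $\tilde g\in O_J$. ∎

## 5. Convergence analysis

We first prove convergence. As in [16], we construct feasible competitors. Near $t=0$, the sign property takes the place of the Slater margin.

**Theorem 11.** *Let Assumption 1 hold, and consider a sequence of discretizations. Suppose that $k_n\ge C_*h^2$ for all $n$, or that $(g_i,\omega)>0$ for all $i$.*

(a) *The optimal values of $(\mathbb P_{kh})$ converge to that of $(\mathbb P)$. Every sequence of discrete global solutions has a subsequence converging in $L^2(I,\mathbb R^m)$ to a global solution. Every strict local solution of $(\mathbb P)$, in the sense of $L^2$, is the $L^2$-limit of local solutions of $(\mathbb P_{kh})$.*

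(b) *Let $\bar q$ satisfy Assumption 2, and let $\bar q\le0$ on some interval $(0,\tau)$. Then, for small $\eta$, there are local solutions of $(\mathbb P_{kh})$ with*
$$\|\bar q-\bar q_{kh}\|^2\le C\Big(k\big(\log\tfrac Tk+1\big)^{1/2}+h^2\big(\log\tfrac Tk+1\big)\Big).$$

*Proof.* By Corollary 9, the sign property holds.

(a) Let $\bar q$ be a global solution and $Q=Q_{\rm ad}$. Alternatively, let $\bar q$ be a strict local solution, and let $Q$ be the intersection of $Q_{\rm ad}$ with a closed ball around $\bar q$ in which $\bar q$ is the only minimizer. For small $\tau\le\tau_0$ define
$$q^\tau=q_{\min}\ \text{ on }(0,\tau),\qquad q^\tau=(1-\tau)\bar q+\tau q_{\min}\ \text{ on }(\tau,T).$$
Then $q^\tau\in Q$, $q^\tau\le\bar q$, and $q^\tau\to\bar q$ as $\tau\to0$.

We claim that $G(q^\tau)(t)<0$ for every $t>0$. If $q^\tau\not\equiv\bar q$ on $(0,t)$, this follows from (2). Otherwise $q^\tau=q_{\min}$ on $(0,t)$, and we apply (2) with $\tilde q=0$.

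By continuity and (4), $G_{kh}(q^\tau)\le0$ on $[\tau/2,T]$ for small $\eta$. The sign property covers all $I_n$ with $t_n\le\tau$. So $q^\tau$ is eventually feasible for $(\mathbb P_{kh})$.

Let $\bar q_{kh}$ minimize $j_{kh}$ among the discrete feasible controls in $Q$. Comparing with $q^\tau$ and then letting $\tau\to0$, we obtain
$$\limsup j(\bar q_{kh})=\limsup j_{kh}(\bar q_{kh})\le j(\bar q).$$
By (4), every weak limit point of $\bar q_{kh}$ is feasible for $(\mathbb P)$. By lower semicontinuity it is a minimizer in $Q$, and the costs converge. The tracking terms converge too, hence so do the norms of the controls. The convergence is therefore strong. In the local case the ball constraint is eventually inactive, so $\bar q_{kh}$ is a local solution of $(\mathbb P_{kh})$.

(b) We may assume $\tau\le\min(\tau_0,T)$. Define $\bar q_{kh}$ as above, using the ball from Lemma 3, and put $\xi=q_{\min}-\bar q\le0$. Both $G(\bar q)$ and $G'(\bar q)\xi$ are nonpositive. By the same alternative as in (a), at least one of them is negative at each $t>0$. Hence $G(\bar q)+G'(\bar q)\xi\le-\gamma$ on $[\tau/2,T]$ for some $\gamma>0$. For $s\in[0,1]$, it follows that
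$$G(\bar q+s\xi)\le(1-s)G(\bar q)-\gamma s+Cs^2\le-\gamma s+Cs^2\qquad\text{on }[\tau/2,T].$$

Let $s$ be a large fixed multiple of $\eta$. Since $\bar q+s\xi\le0$ on $(0,\tau)$, the sign property and (4) show that $\bar q+s\xi$ is feasible for $(\mathbb P_{kh})$. Therefore
$$j(\bar q_{kh})\le j_{kh}(\bar q+s\xi)+C\eta\le j(\bar q)+C\eta .$$
Also $\|G(\bar q_{kh})^+\|_\infty\le C\eta$ by (4). Lemma 3 gives the estimate. ∎

For $m=1$, the sign condition in (b) excludes only controls that take both signs in every neighborhood of $t=0$. Indeed, by (2), a feasible control that is nonnegative on $(0,\tau)$ vanishes there.

We turn to small time steps. From now on $d=0$, so $(\mathbb P)$ and $(\mathbb P_{kh})$ have unique solutions $\bar q$ and $\bar q_{kh}$.

**Lemma 12.** *Let $d=0$. Suppose that along a sequence of discretizations there are numbers $\lambda\to\infty$ with $k\lambda<1$ and $(R_h(\lambda)\omega,g_i)=0$ for all $i$. Then every weak limit point $q$ of discrete feasible controls satisfies $G(q)\equiv0$. If $m=1$, then $\bar q_{kh}\to0$ in $L^2(I)$ for every $u_d$.*

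*Proof.* Take a discrete feasible control, with state $(u^n)$. Put
$$\psi=R_h(\lambda)\omega,\qquad\zeta^n=(u^n,\psi),\qquad y^n=(u^n,\omega)\le0 .$$
Test (3) with $\psi$. The control drops out, and $(\nabla u^n,\nabla\psi)=y^n-\lambda\zeta^n$. Thus
$$(1-k_n\lambda)\zeta^n=\zeta^{n-1}+k_n|y^n|,\qquad\zeta^0=0 .$$
Since $0<1-k_n\lambda<1$, induction gives $\zeta^n\ge\zeta^{n-1}+k_n|y^n|\ge0$. Consequently
$$\sum_nk_n|y^n|\le\zeta^N\le\|u^N\|\,\|\psi\|\le C/\lambda .$$
So $G_{kh}$ tends to zero in $L^1(I)$, uniformly on the discrete feasible sets. With (4), the first claim follows.

For $m=1$, $G(q)$ is the convolution of $q$ with $t\mapsto(e^{t\Delta}g_1,\omega)$, which is positive for $t>0$. Titchmarsh's theorem [19] states that a convolution of integrable functions vanishes on $(0,T)$ only if the factors vanish on initial intervals whose lengths add up to at least $T$. Hence $q=0$, and so $\bar q_{kh}\rightharpoonup0$. Finally, $j_{kh}(\bar q_{kh})\le j_{kh}(0)$ implies
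$$\frac\alpha2\|\bar q_{kh}\|^2\le\int_I\big(u_{kh}(\bar q_{kh}),u_d\big)\,dt\to0 .\qquad∎$$

Set $c_*=1/(2\Lambda)$. Like $C_*$, this constant depends only on $\Omega$ and the mesh regularity.

**Theorem 13.** *Let Assumption 1 hold with $d=0$ and $m=1$, and let $\omega$ vanish on a disc $D\Subset\Omega$. Fix any sequence of meshes as in Section 3 with $h\to0$. For every actuator $g_1$ in a residual subset of $X$, there is a subsequence of the meshes along which*
$$\bar q_{kh}\to0\quad\text{in }L^2(I)$$
*for every desired state and all time grids with $k\le c_*h^2$ and $\eta\to0$.*

*On the other hand, $\bar q\ne0$ for all $u_d$ in an open dense subset of $L^2(I\times\Omega)$, which contains every nonzero $u_d\le0$.*

*Proof.* The zeros from Lemma 10 satisfy $\lambda\to\infty$ and $k\lambda<1$, so Lemma 12 gives the first assertion.

By convexity, $\bar q=0$ if and only if $\int_I(u_d,u(q))\,dt\le0$ for all feasible $q$. This condition defines a closed set of desired states. The choice $q=q_{\min}$ shows that the set contains no nonzero $u_d\le0$.

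At an interior point $u_d$ of the set, we would have $\int_I(u_d,u(q))\,dt\le-c\|u(q)\|_{L^2(I\times\Omega)}$ for all feasible $q$. This fails for $q=q_{\min}1_{(T-s,T)}$ and small $s$, because the state is then supported in $[T-s,T]\times\bar\Omega$. ∎

**Remark 14.** Locking occurs even for solutions that satisfy all assumptions on $\bar q$ in Theorem 11(b). Take $\phi\in C_c^\infty(\Omega)$ with $(\phi,g_1)=1$, and put
$$\bar q(t)=q_{\min}\frac{T-t}{2T},\qquad z=-\alpha\bar q\phi,\qquad u_d=u(\bar q)+\partial_tz+\Delta z .$$
Then $z$ is the adjoint state and $j'(\bar q)=0$. Assumption 2 holds with $\bar\mu=0$, and $G(\bar q)<0$ on $(0,T]$. The exact solution cools at all times $t<T$, while the discrete solutions in Theorem 13 tend to the zero control.

On uniform grids, neither genericity nor subsequences are needed, and the two regimes meet. In the next theorem, $\Omega$ is a square and $V_h$ consists of bilinear elements. For $d=0$, the $L^\infty(I,L^2)$-estimate of Proposition 4 holds in this setting by [18, Section 5]. The proof of Lemma 12 therefore applies unchanged. So does the proof of Theorem 11, once the sign property is known.

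**Theorem 15.** *Let $\Omega=(0,1)^2$ be divided into squares of side $h$, let $d=0$, and let the other data satisfy Assumption 1. Suppose that $\omega=\omega_1(x_1)\sin\pi x_2$. Suppose also that, for some $a_1<a_2$, all $g_i$ vanish for $x_1>a_1$ and $\omega$ vanishes for $x_1<a_2$. Put*
$$k_h^*=\frac{h^2}6\cdot\frac{2+\cos\pi h}{1+2\cos\pi h},$$
*and consider a sequence of discretizations.*

(a) *If $k_n\ge k_h^*$ for all $n$, the conclusions of Theorem 11 hold.*

(b) *If $k<k_h^*$, every weak limit point of discrete feasible controls satisfies $G(q)\equiv0$. For $m=1$, the whole sequence $\bar q_{kh}$ tends to zero, for every $u_d$.*

*Proof.* The one-dimensional mass and stiffness matrices are
$$M_1=\tfrac h6\operatorname{tridiag}(1,4,1),\qquad A_1=\tfrac1h\operatorname{tridiag}(-1,2,-1).$$
The interpolant $s_h$ of $\sin\pi x_2$ is a discrete eigenfunction, with eigenvalue
$$\nu_h=\frac6{h^2}\cdot\frac{1-\cos\pi h}{2+\cos\pi h}=\frac6{h^2}-\frac1{k_h^*}.$$
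The $L^2$-projection of $\sin\pi x_2$ is a positive multiple of $s_h$. Hence $R_h(\lambda)$ maps both $f(x_1)\sin\pi x_2$ and $f(x_1)s_h(x_2)$ to positive multiples of $v(x_1)s_h(x_2)$, where $v$ solves the one-dimensional problem with load $f$ and matrix $(\lambda+\nu_h)M_1+A_1$. The entries next to the diagonal of this matrix equal $\frac h6(\lambda-1/k_h^*)$.

(a) For $0\le\lambda\le1/k_h^*$, the matrix is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Therefore
$$\psi_{l,n}=k_l^{-1}R_h(k_l^{-1})\cdots k_n^{-1}R_h(k_n^{-1})\,\omega\ge0\qquad(l\le n).$$
On $I_n$ we have $G_{kh}(q)=\sum_{l\le n}\sum_ik_lq_i^l(g_i,\psi_{l,n})$, which proves the sign property.

(b) For $\lambda=1/k_h^*$ the matrix is diagonal. Thus $R_h(\lambda)\omega$ vanishes for $x_1<a_2-2h$, and it is orthogonal to all $g_i$ when $h$ is small. Lemma 12 applies. ∎

**Remark 16.** Locking is a consequence of imposing the discrete constraint exactly, as in [16, 18]. If it is relaxed to $G_{kh}(q)\le C\eta$, with the constant from (4), then $\bar q$ itself is feasible. Under Assumption 2, Lemma 3 then gives $\|\bar q-\bar q_{kh}\|^2\le C\eta$ for suitable local solutions, with no lower bound on the steps.

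For the exact constraint, three questions are left open: the range $c_*h^2<k<C_*h^2$ on general meshes, the rate without the sign condition of Theorem 11(b), and locking for nonlinear $d$.
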